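# Dual necessary and sufficient optimality conditions for optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove a converse of the dual Hamilton-Jacobi verification method for control problems with fixed time and a free right endpoint. The dynamics and the running cost are Lipschitz in time and $C^{1,1}$ in the state, and the terminal cost is semiconcave. The control set is compact, or closed under a coercivity and growth condition. We show that an admissible pair is a strong local minimum if and only if, after a quadratic null Lagrangian is added to the cost, it is certified by a $C^{1,1}$ solution of the dual Hamilton-Jacobi inequality. When the bounds on the data are uniform in the state, a single such solution reproduces the value function at all times and states and certifies every optimal pair. If the Hamiltonian and the terminal cost are $C^\infty$, every strong local minimum has a $C^\infty$ certificate. At a regular bang-bang switch no $C^2$ certificate exists.

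**Keywords:** optimal control problem, dual Hamilton-Jacobi inequality, dual dynamic programming, converse verification theorem, strong minimum.

## 1. Introduction

Put $Z=[a,b]\times R^n$ and let $U\subset R^m$ be nonempty and closed. For $f:Z\times U\to R^n$, $g:Z\times U\to R$, $l^0:R^n\to R$ and $r\in R^n$, we study the problem (C):

$$\text{minimize } J(x,u):=\int_a^b g(t,x(t),u(t))\,dt+l^0(x(b))$$

$$\text{subject to } \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U \text{ a.e.}, \tag{1}$$

$$x(a)=r. \tag{2}$$

Here $u$ is measurable and $x$ is an *arc*, that is, an absolutely continuous function. The *Hamiltonian* is

$$H(t,x,p):=\sup\{\langle p,f(t,x,u)\rangle-g(t,x,u):u\in U\}. \tag{3}$$

The classical way to prove optimality is to exhibit a smooth solution of the Hamilton-Jacobi (HJ) inequality; see Zeidan (1984) and Krotov (1996). Such a function need not exist. Up to sign, it must touch the value function from below at the initial point, which is impossible at a concave corner. A familiar example is $\dot x=ux$, $|u|\le1$, $g=0$, $l^0(x)=x$, $r=0$.

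The general converse theorems therefore give up either smoothness or exactness. Clarke and Vinter (1983) obtain Lipschitz verification functions under a calmness assumption. Vinter (1993) represents the relaxed value as a supremum of bounds given by smooth functions, and this supremum need not be attained. Bernard (2007) constructs exact $C^{1,1}$ subsolutions, for Tonelli Hamiltonians. Second order methods, for instance those of Agrachev and Motta (2026), require an extremal of prescribed structure and a nondegeneracy condition.

The dual dynamic programming of Nowakowski (1992) was designed to avoid differentiating the value function. It uses a function $V$ of the costate and recovers the state as $-V_p$. Młynarska (2000, 2001) worked with the *dual HJ inequality*

$$V_t(t,p)+H(t,-V_p(t,p),p)\le0. \tag{4}$$

Taking $V$ quadratic in $p$, she obtained sufficient conditions for (C), valid relative to the trajectories which can be lifted to arcs $p(t)$. This leaves open whether passing to the costate really removes the difficulty. Does every minimum admit a classical solution of (4) which proves its optimality?

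We show that it does, under hypotheses (H1), (H2) of Section 4, provided the derivative of $\frac\kappa2|x|^2$ is added to the running cost and $\frac\kappa2|x|^2$ is subtracted from $l^0$. This changes $J$ by a constant. No convexity, uniqueness, Legendre condition or structure of the optimal control is assumed. If the hypotheses hold uniformly in $x$, one solution $V$, with Lipschitz gradient in $(t,p)$, gives the value function $S$ everywhere:

$$S(t,x)=\tfrac\kappa2|x|^2-\max_p\,[V(t,p)+\langle p,x\rangle],\qquad (t,x)\in Z. \tag{5}$$

To our knowledge, no such converse was available for nonconvex problems. Dual value functions of convex problems are studied by Rockafellar and Wolenski (2000).

Several ingredients are known. The semiconcavity of $S$ and its relation to the costate are in Cannarsa and Frankowska (1991). The same null Lagrangian is used by Bansil and Mészáros (2024). The Legendre transform of $\frac\kappa2|x|^2-S$ is essentially the semiconvex dual of Fleming and McEneaney (2000), and it is $C^{1,1}$ in $p$ by the argument of Lasry and Lions (1986).

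That transform is in general not differentiable in $t$, however, and mollifying it destroys exactness. Our main step is a regularization which preserves both the inequality and exactness. It uses the extension formula of Azagra, Le Gruyer and Mudarra (2018), applied to a jet which satisfies Whitney's condition in only one direction of time.

Section 2 contains the sufficient criterion and Section 3 the regularization. The converse theorems are proved in Section 4. Section 5 shows that the certificate can be taken $C^\infty$ for smooth $H$ and $l^0$, and that $C^{1,1}$ cannot be raised to $C^2$ in general.

## 2. Dual sufficient optimality criterion

We first give a form of the dual criterion which does not require the competing trajectories to be lifted.

A pair satisfying (1), (2) is called *admissible*. We also consider pairs satisfying (1) on $[t_0,b]$ with $x(t_0)=x_0$. Their cost is denoted by $J(t_0,x_0;u)$ and its infimum by $S(t_0,x_0)$. An arc *lies* in $T\subset Z$ if its graph does. An admissible pair $(\bar x,\bar u)$ is a *strong local minimum* if, for some $\varepsilon>0$, it minimizes $J$ among the admissible pairs whose arcs lie in the tube
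$$N(\bar x;\varepsilon):=\{(t,x)\in Z:|x-\bar x(t)|<\varepsilon\}.$$
We write $C^{1,1}(Z)$ for the functions whose full gradient is Lipschitz on $Z$.

Given $\kappa\ge0$ and $V\in C^1(Z)$, put $X(t,p):=-V_p(t,p)$ and

$$F(t,x,p):=V(t,p)+\langle p,x\rangle-\tfrac\kappa2|x|^2,\qquad S_V(t,x):=-\sup_pF(t,x,p). \tag{6}$$

DEFINITION 2.1 *We call $V$ a dual verification function on $T\subset Z$, with shift $\kappa$, if*

(D1) $V(t,p)/|p|\to-\infty$ *as $|p|\to\infty$, uniformly in $t$;*

(D2) $V_t(t,p)+H(t,X,p-\kappa X)\le0$ *whenever $X=X(t,p)$ satisfies $(t,X)\in T$;*

(D3) $F(b,X,p)+l^0(X)\ge0$ *whenever $X=X(b,p)$ satisfies $(b,X)\in T$.*

Condition (D2) is (4) for the equivalent problem with costs $g+\kappa\langle x,f\rangle$ and $l^0-\frac\kappa2|x|^2$.

DEFINITION 2.2 *Such a function certifies a pair $(\bar x,\bar u)$, with $\bar x$ lying in $T$, if there is an arc $\bar p$ such that $\bar p(t)$ maximizes $F(t,\bar x(t),\cdot)$ for every $t$, equality holds in* (D3) *at $\bar p(b)$, and*
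$$V_t(t,\bar p)+\langle\bar p-\kappa\bar x,f(t,\bar x,\bar u)\rangle-g(t,\bar x,\bar u)=0\quad\text{a.e.}$$

THEOREM 2.1 *Let $V$ be a dual verification function on $T$. Then $J(t_0,x_0;u)\ge S_V(t_0,x_0)$ for every pair whose arc lies in $T$. Equality holds for a certified pair, which is therefore a minimum relative to all pairs in $T$ with the same initial point.*

Proof. By (D1), the supremum in (6) is attained and the maximizers are locally bounded. Hence $S_V$ is locally Lipschitz. Every maximizer satisfies $X(t,p)=x$.

The function $\phi(t):=-S_V(t,x(t))$ is absolutely continuous. Let $t$ be an interior point at which $\phi$ is differentiable and (1) holds, and let $p$ be any maximizer at $(t,x(t))$. The function $t'\mapsto\phi(t')-F(t',x(t'),p)$ is nonnegative and vanishes at $t$. Therefore, by (D2),

$$\dot\phi(t)=V_t(t,p)+\langle p-\kappa x(t),f(t,x(t),u(t))\rangle\le g(t,x(t),u(t)). \tag{7}$$

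Also $\phi(b)\ge-l^0(x(b))$ by (D3). Integration gives the bound. For a certified pair, take $p=\bar p(t)$; both inequalities become equalities. ■

## 3. Regularization of the Hamilton-Jacobi inequality

This section is independent of the control problem. Points of $R^{n+1}$ are written $z=(t_z,y_z)$.

Let $v$ be bounded and Lipschitz on $Z$ and differentiable in $y$. Assume that $|v_y|\le M$ and that $v_y$ is $c$-Lipschitz in $y$. Then $v_y$ is uniformly continuous on $Z$. Let $G(z,\xi)$ be bounded and Lipschitz for $z\in Z$, $|\xi|\le M+1$. For $s\in Z$ put
$$\Gamma(s):=G(s,v_y(s)),\qquad \zeta(s):=(-\Gamma(s),v_y(s)),\qquad L_s(z):=v(s)+\langle\zeta(s),z-s\rangle.$$
We assume the HJ inequality in the form

$$v(z)\le L_s(z)+\tfrac c2|z-s|^2\qquad\text{for } s,z\in Z,\ t_s\le t_z. \tag{8}$$

Fix $\nu>0$. A curve $\gamma(t)=(t,y(t))$, $t_0\le t\le b$, is called *calibrated* if $y$ and $v_y\circ\gamma$ are $\nu$-Lipschitz and $\frac d{dt}v(\gamma)=\langle\zeta(\gamma),\dot\gamma\rangle$ a.e. We allow $t_0=b$, so every point with $t=b$ lies on a calibrated curve.

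THEOREM 3.1 *Under these assumptions there is a bounded $w\in C^{1,1}(Z)$ such that $w\le v$, $w=v$ on all calibrated curves, $|w_y|\le M+1$, and*

$$w_t(z)+G(z,w_y(z))\le0\qquad\text{for all } z\in Z. \tag{9}$$

Proof. Below, $C$ denotes constants independent of the parameter $k$ introduced in Step 2.

*Step 1. A one-sided Whitney condition.* We claim that there is $K\ge c+1$ such that

$$L_{s'}(z)-\tfrac K2|z-s'|^2\le L_s(z)+\tfrac K2|z-s|^2\qquad\text{for all } z\in R^{n+1}, \tag{10}$$

whenever $s,s'\in Z$ and either $t_s\le t_{s'}$ or $s'$ lies on a calibrated curve.

Let $s'=(t',y')$ with $t_s\le t'$. By (8), the function
$$d(y):=L_s(t',y)+\tfrac c2|(t',y)-s|^2-v(t',y)$$
is nonnegative. Its gradient is $2c$-Lipschitz, so $|\nabla d|^2\le4c\,d$. Since $\nabla d(y')=v_y(s)-v_y(s')+c(y'-y_s)$ and $G$ is Lipschitz,
$$|\zeta(s)-\zeta(s')|^2\le C\big(d(y')+|s'-s|^2\big).$$
Young's inequality now gives
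$$L_s(z)-L_{s'}(z)=d(y')-\tfrac c2|s'-s|^2+\langle\zeta(s)-\zeta(s'),z-s'\rangle\ge-C\big(|s'-s|^2+|z-s'|^2\big).$$
This proves (10) in the first case.

Next let $s'=\gamma(t')$ with $\gamma$ calibrated, and let $t_s>t'$. Put $s''=\gamma(t_s)$. Since $\zeta\circ\gamma$ is Lipschitz, integration along $\gamma$ yields
$$|L_{s'}(z)-L_{s''}(z)|\le C\big(|t_s-t'|^2+|z-s'|^2\big).$$
Apply the first case to $s$ and $s''$. Both $|t_s-t'|$ and $|z-s''|$ are at most $C(|z-s|+|z-s'|)$, so (10) follows with a larger $K$.

*Step 2. Definition of $w$.* For $k\ge\sqrt{2K}$, let $A=\operatorname{diag}(k^2,2K,\dots,2K)$ and $\|z\|^2=\langle Az,z\rangle$. On $R^{n+1}$ define
$$P_s(z):=L_s(z)+\tfrac12\|z-s\|^2,\qquad \psi(z):=\min_{s\in Z}P_s(z).$$
The minimum exists and $\psi$ is bounded below, because $v$ and $\zeta$ are bounded and continuous. Moreover, $\psi-\frac12\|\cdot\|^2$ is concave and $\psi\le v$ on $Z$.

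Let $w+\frac12\|\cdot\|^2$ be the convex envelope of $\psi+\frac12\|\cdot\|^2$. Equivalently,

$$w(z)=\min\Big\{\sum_i\lambda_i\big[\psi(z+h_i)+\tfrac12\|h_i\|^2\big]:\ \lambda_i>0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_ih_i=0\Big\}. \tag{11}$$

The minimum over finite families is attained, since $\psi+\frac12\|\cdot\|^2$ is continuous and superlinear (Rockafellar and Wets, 1998, Corollary 3.47). By (11), $w-\frac12\|\cdot\|^2$ is an infimum of concave functions. Thus $w$ is both semiconvex and semiconcave, and its gradient is Lipschitz. Also $\inf\psi\le w\le v$ on $Z$.

If $s$ lies on a calibrated curve, (10) shows that $Q_s:=L_s-\frac K2|\cdot-s|^2\le\psi$. Since $Q_s+\frac12\|\cdot\|^2$ is convex,

$$Q_s\le w,\qquad Q_s(s)=w(s)=v(s). \tag{12}$$

*Step 3. Location of the contact points.* Fix $z\in Z$ with $t_z<b$. Take a minimizing family in (11), put $z_i=z+h_i$, and choose $s_i\in Z$ with $\psi(z_i)=P_{s_i}(z_i)$. Let
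$$P(z'):=w(z)+\langle\nabla w(z),z'-z\rangle-\tfrac12\|z'-z\|^2.$$
Then $P\le w\le\psi$ and $\sum\lambda_i(\psi-P)(z_i)=0$. Hence $P=\psi$ at each $z_i$. As $w-P$ is convex, $w=P$ on the convex hull of the $z_i$. The quadratic function $P_{s_i}-P$ is nonnegative and vanishes at $z_i$, so

$$P_{s_i}-P=\|\cdot-z_i\|^2. \tag{13}$$

We have $t_{z_i}<b$ for every $i$. Otherwise the segment $[z,z_i]$ would contain a point $s\ne z$ with $t_s=b$. Both $P$ and $Q_s$ would be tangent to $w$ at $s$. Comparing their Hessians would give $Q_s(z)>P(z)=w(z)$, contrary to (12).

Put $\tau_i:=t_{s_i}-t_{z_i}$. If $\tau_i<0$, then $z_i\in Z$, and (8) gives $v(z_i)<P_{s_i}(z_i)=\psi(z_i)$, which is impossible. Thus $\tau_i\ge0$.

Now take $s'=(t_{s_i},y_{z_i})$. From $P_{s_i}(z_i)\le P_{s'}(z_i)$ and (8) we obtain
$$(K-\tfrac c2)|y_{z_i}-y_{s_i}|^2\le\tau_i\big(\Gamma(s')-\Gamma(s_i)\big)\le C\tau_i|y_{z_i}-y_{s_i}|.$$
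Consequently,

$$|z_i-s_i|\le C\tau_i,\qquad \|z_i-s_i\|\le Ck\tau_i. \tag{14}$$

Consider two indices with $t_{s_i}\le t_{s_j}$. By (10),
$$L_{s_j}(z_i)-\tfrac K2|z_i-s_j|^2\le P_{s_i}(z_i)=P(z_i).$$
Substituting $L_{s_j}$ from (13), we get
$$\|z_i-z_j\|^2\le\tfrac12\|z_i-s_j\|^2+\tfrac K2|z_i-s_j|^2\le\tfrac34\|z_i-s_j\|^2.$$
The triangle inequality gives $\|z_i-z_j\|\le7\|z_j-s_j\|$. By (14), $|z_i-z_j|\le Ck(\tau_i+\tau_j)$ for all $i,j$. With $\bar\tau:=\sum\lambda_i\tau_i$, it follows that

$$\sum_i\lambda_i|z_i-z|\le\sum_{i,j}\lambda_i\lambda_j|z_i-z_j|\le Ck\bar\tau. \tag{15}$$

*Step 4. The inequality.* By (11) and (14),
$$\sup v\ge w(z)\ge\inf v-C\bar\tau+\tfrac12k^2\bar\tau^2,$$
so $\bar\tau\le C/k$. Differentiating (13) at $z$ gives, for every $i$,

$$\nabla w(z)=\zeta(s_i)+A(z_i-s_i)+A(z_i-z). \tag{16}$$

Averaging (16) with the weights $\lambda_i$, we find
$$w_t(z)=-\sum_i\lambda_i\Gamma(s_i)-k^2\bar\tau,\qquad |w_y(z)|\le M+C\bar\tau.$$
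In particular $|w_y(z)|\le M+1$ for large $k$. The $y$-component of (16) does not involve $k$, so
$$|G(z,w_y(z))-\Gamma(s_i)|\le C\big(|z_i-s_i|+|z_i-z|\big).$$
Together with (14) and (15), this yields
$$w_t(z)+G(z,w_y(z))\le(-k^2+Ck)\,\bar\tau.$$
For large $k$, independent of $z$, we obtain (9). The case $t_z=b$ follows by continuity. ■

No convexity or differentiability of $G$ was used. This matters because the dual Hamiltonian has neither property in general.

## 4. Dual necessary and sufficient optimality conditions

We now return to (C), under the following hypotheses.

(H1) The functions $f$ and $g$ are continuous, and differentiable in $x$. On each bounded subset of $Z\times U$ they are Lipschitz in $(t,x)$, and $f_x,g_x$ are Lipschitz in $x$, uniformly in the other variables. The function $l^0$ is locally semiconcave: on each ball, $l^0-C|x|^2$ is concave for some $C$.

(H2) For each bounded $D\subset Z$, we have $g/(1+|f|)\to+\infty$ as $|u|\to\infty$ in $U$, uniformly on $D$, and $|f_x|+|g_x|\le C_D(1+|g|)$ on $D\times U$.

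For compact $U$, (H2) follows from (H1). We call the data *uniform* if:

- for each bounded $U'\subset U$, the functions $f,g$ are bounded and satisfy the Lipschitz conditions of (H1) on all of $Z\times U'$;
- (H2) holds with $D=Z$;
- $l^0$ is bounded and semiconcave on $R^n$, and hence Lipschitz.

A *costate* of a pair with bounded control is a solution of

$$-\dot q=f_x^Tq-g_x,\qquad -q(b)\in\partial^+l^0(x(b)), \tag{17}$$

where $\partial^+l^0$ is the superdifferential, which is nonempty.

THEOREM 4.1 *Assume* (H1), (H2) *with uniform data. For every sufficiently large $\kappa$ there is a dual verification function $V\in C^{1,1}(Z)$ on $Z$, with shift $\kappa$, such that $S_V=S$ on $Z$. Every optimal pair $(\bar x,\bar u)$, from any initial time and state, has essentially bounded control and is certified by $V$. One may take $\bar p=q+\kappa\bar x$ for any of its costates $q$.*

Proof. *Step 1. Truncation.* Fix $u_0\in U$. For $R\ge|u_0|$, let $S_R$ be the value function for the control set $U_R=\{u\in U:|u|\le R\}$. For controls in $U_R$, the final state and the running cost have uniformly bounded and Lipschitz derivatives with respect to the initial state. Hence there is $\sigma=\sigma(R)>0$ such that

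$$J(t,x';u)\le J(t,x;u)-\langle q(t),x'-x\rangle+\tfrac\sigma2|x'-x|^2 \tag{18}$$

for all $x'$ and every costate $q$ of the pair starting at $(t,x)$.

The function $g$ is bounded below, and the constant control $u_0$ bounds $S_R$ above. So $\int|g|\,dt$ is bounded, independently of $R$, along all pairs with $J(t,x;u)\le S_R(t,x)+1$. By (H2), (17) and Gronwall's inequality, their costates satisfy $|q|\le M$, with $M$ independent of $R$.

Apply (18) along a minimizing sequence. It shows that $W:=-S_R$ is $M$-Lipschitz in $x$ and that $W(t,\cdot)+\frac\sigma2|\cdot|^2$ is convex. By dynamic programming, $W$ is Lipschitz in $t$ as well.

Using (H2), fix $R$ so large that, for $|p|\le M+1$, the supremum in (3) is attained, and only at points of $U_R$. Then $H$ is bounded and Lipschitz on $Z\times\{|p|\le M+1\}$.

*Step 2. Passage to the dual variable.* Let $\kappa\ge2\sigma$ and define

$$v(t,y):=\min_x\big[W(t,x)+\tfrac\kappa2|x-y|^2\big],\qquad G(t,y,\xi):=H(t,y-\xi/\kappa,\xi). \tag{19}$$

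The function $v$ is bounded and Lipschitz, with constant $M$ in $y$. The function $v-\frac\kappa2|y|^2$ is concave in $y$. The function $v+\frac\kappa2|y|^2$ is convex in $y$, being a partial minimum of a jointly convex function. Thus $v_y$ exists and is $\kappa$-Lipschitz in $y$, and the minimizer in (19) is $x=y-v_y/\kappa$.

To check (8), let $s=(t,y)$, let $x$ be this minimizer, and put $\xi=v_y(s)$. Choose $u\in U_R$ attaining $H(t,x,\xi)$. Let $x'$ be the state reached from $(t,x)$ at time $t'=t+\tau$ under this constant control. With $f,g$ evaluated at $(t,x,u)$,
$$x'-x=\tau f+O(\tau^2),\qquad W(t',x')\le W(t,x)+\tau g+O(\tau^2).$$
Therefore
$$\begin{aligned}v(t',y')&\le W(t',x')+\tfrac\kappa2|y'-x'|^2\\&\le v(s)+\langle\xi,y'-y\rangle-\tau H(t,x,\xi)+C(\tau^2+|y'-y|^2),\end{aligned}$$
which is (8) for a suitable $c\ge\kappa$.

Choose $\nu$ so that $q$ and $x+q/\kappa$ are $\nu$-Lipschitz for every pair with control in $U_R$ and every costate with $|q|\le M$. Let $w$ be given by Theorem 3.1.

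*Step 3. The verification function.* Put
$$V(t,p):=w(t,p/\kappa)-\frac{|p|^2}{2\kappa}.$$
With $y=p/\kappa$ we have
$$X=y-w_y/\kappa,\qquad p-\kappa X=w_y,\qquad F(t,x,p)=w(t,y)-\tfrac\kappa2|x-y|^2.$$
Condition (D1) holds because $w$ is bounded, and (D2) is (9). Since $w(b,\cdot)=v(b,\cdot)$ and $W(b,\cdot)=-l^0$, condition (D3) holds with equality.

Theorem 2.1 gives $S_V\le S\le S_R$. On the other hand, $w\le v$ and (19) give $F(t,x,p)\le W(t,x)$, so $S_V\ge S_R$. Thus $S_V=S=S_R$.

*Step 4. Optimal pairs.* Along an optimal pair $(\bar x,\bar u)$, equality must hold in (7) a.e. Hence $\bar u(t)$ attains $H(t,\bar x(t),\xi)$ for some $|\xi|\le M+1$, and so $\bar u(t)\in U_R$ a.e.

Let $q$ be any costate of this pair. Then $|q|\le M$. The pair remains optimal if $l^0$ is replaced by a quadratic majorant touching it at $\bar x(b)$ with gradient $-q(b)$. The maximum principle therefore gives $H(t,\bar x,q)=\langle q,f\rangle-g$ a.e.

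For any control in $U_R$ and $y=x+q(t)/\kappa$, inequality (18) implies

$$W(t,x')+\tfrac\kappa2|x'-y|^2\ge-J(t,x;u)+\frac{|q(t)|^2}{2\kappa}+\frac{\kappa-\sigma}2|x'-x|^2. \tag{20}$$

Apply this to the tails of the optimal pair, and put $\gamma(t)=(t,\bar x(t)+q(t)/\kappa)$. The minimum defining $v(\gamma(t))$ is then attained at $\bar x(t)$. Hence $v_y(\gamma)=q$ and $v(\gamma)=W(t,\bar x)+|q|^2/2\kappa$. It follows that
$$\frac d{dt}v(\gamma)=g+\langle q,\dot q\rangle/\kappa=-H(t,\bar x,q)+\langle q,f+\dot q/\kappa\rangle.$$
So $\gamma$ is calibrated, and $w=v$ on $\gamma$.

For $\bar p=q+\kappa\bar x$ this means $F(t,\bar x,\bar p)=W(t,\bar x)$, so $\bar p(t)$ is a maximizer. The remaining conditions of Definition 2.2 are the equalities in (7) and (D3). ■

The shift cannot be omitted here, since (5) forces $\frac\kappa2|x|^2-S(t,\cdot)$ to be convex. Nor can the regularization be omitted. For $\dot x=u\in R$, $g=u^2/2$ and $l^0=\min(0,1-|x|)$, formula (19) with $W=-S$ gives $v(t,0)=\max\big(0,\frac{b-t}2-1\big)$, which has a corner.

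For local minima, uniformity is not needed.

THEOREM 4.2 *Assume* (H1), (H2), *and let $(\bar x,\bar u)$ be admissible with finite cost. It is a strong local minimum for* (C) *if and only if, for some $\varepsilon>0$ and $\kappa\ge0$, it is certified by a dual verification function $V\in C^{1,1}(Z)$ on $N(\bar x;\varepsilon)$ with shift $\kappa$.*

Proof. Sufficiency is Theorem 2.1. For necessity, let the pair be a minimum relative to $N(\bar x;3\varepsilon)$.

Choose a smooth compactly supported map $\Theta:R^n\to R^n$ which is the identity on a ball containing all states of this tube. Replace $x$ by $\Theta(x)$ in $f$, $g$ and $l^0$. The new data are uniform and are unchanged in the tube. Next choose a smooth $\theta:Z\to[0,1]$ equal to $0$ on $N(\bar x;\varepsilon)$ and to $1$ outside $N(\bar x;2\varepsilon)$. The data remain uniform when $g$ is replaced by $g+\Lambda\theta$, $\Lambda>0$.

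We claim that $(\bar x,\bar u)$ is a global minimum of the penalized problem for large $\Lambda$. Suppose that an admissible pair has smaller penalized cost. Then its arc leaves $N(\bar x;3\varepsilon)$, and $\int|g|\,dt\le C$ along it, with $C$ independent of $\Lambda$. By (H2), for every $\eta>0$ we have $|f|\le\eta|g|+C_\eta$. All such arcs therefore have a common modulus of continuity. Each spends a time at least $\delta>0$ in $\{\theta=1\}$, with $\delta$ independent of $\Lambda$. Its penalized cost is at least $\Lambda\delta-C$, a contradiction for large $\Lambda$.

Apply Theorem 4.1 to the penalized problem. Its data agree with the original ones on $N(\bar x;\varepsilon)$, so the resulting $V$ has the required properties. ■

With a prescribed right endpoint, one additional condition is necessary and sufficient.

COROLLARY 4.1 *Let $f,g$ be as in Theorem 4.1. Let $l^0$ equal $0$ at a point $r_1$ and $+\infty$ elsewhere. Denote by $c(y)$ the infimum of $\int_a^bg\,dt$ over admissible pairs with $x(b)=y$, and assume $c(r_1)<\infty$. A dual verification function on $Z$, with some shift and with $S_V(a,r)=c(r_1)$, exists if and only if $c$ has a proximal subgradient at $r_1$. It can then be taken in $C^{1,1}(Z)$.*

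Proof. If $V$ exists, (7) gives $c(y)\ge c(r_1)-S_V(b,y)$. By (D3), $S_V(b,r_1)\le0$, so equality holds at $r_1$. Since $-S_V(b,\cdot)$ is semiconvex, $c$ has a proximal subgradient there.

Conversely, $c$ is bounded below. A proximal subgradient therefore yields a smooth function $l$, constant outside a compact set, with $l(r_1)=0$ and $c+l\ge c(r_1)$. Apply Theorem 4.1 with the terminal cost $l\le l^0$. ■

Theorem 4.1 also gives a dual feedback. Suppose that the maximizer $u^*(t,x,p)$ in (3) is unique and locally Lipschitz. Then $u(t,p):=u^*(t,X,p-\kappa X)$, where $X=X(t,p)$, is locally Lipschitz, and every optimal control satisfies $\bar u(t)=u(t,\bar p(t))$ a.e.

## 5. Higher order regularity of dual verification functions

We now ask when $V$ can be smoother. For a smooth Hamiltonian, neither conjugate points nor multiple minimizers are an obstruction.

THEOREM 5.1 *Assume* (H1), (H2), *and let $H$ and $l^0$ be of class $C^\infty$. Then $V$ can be taken of class $C^\infty$ in Theorem 4.2. The same holds in Theorem 4.1 if $f,g,l^0$ do not depend on $x$ for large $|x|$.*

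Proof. The modifications made in the proof of Theorem 4.2 preserve the smoothness of $H$ and $l^0$, and they make the data independent of $x$ for large $|x|$. So it suffices to prove the second assertion. We keep $M,R,\sigma,\kappa,W,v,G$ from the proof of Theorem 4.1 and construct a new $w$.

*Step 1. Optimal characteristics.* For $\omega\in R^n$, solve
$$\dot x=H_p,\qquad\dot q=-H_x,\qquad x(b)=\omega,\qquad q(b)=-\nabla l^0(\omega).$$
Let $D$ be the relatively open set of $(t,\omega)\in Z$ for which the solution exists on $[t,b]$ with $|q|<M+1$. On $D$ put
$$I(t,\omega):=-l^0(\omega)-\int_t^b\big(\langle q,H_p\rangle-H\big)\,dt'.$$
The classical identity for the action reads $dI=\langle q,dx\rangle-H\,dt$.

Along a characteristic, choose a measurable control attaining $H$. It takes values in $U_R$. Since $H$ is differentiable, $f=H_p$ and $f_x^Tq-g_x=H_x$ for this control. We obtain a pair with cost $-I$ and costate $q$, to which (18) and (20) apply.

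Let $O\subset D$ be the set where $I=W(t,x)$. There the pair is optimal, so $|q|\le M$ on $[t,b]$. Consequently $O$ is closed in $Z$. It contains all points with $t=b$. It also contains all points with large $|\omega|$, where $q\equiv0$ and the control minimizes $g$ pointwise.

Consider $\Pi(t,\omega):=(t,x+q/\kappa)$. On $O$, (20) shows that $x$ is the unique minimizer in (19) at $\Pi(t,\omega)$. Thus $\Pi(t,\omega)$ determines $(x,q)$, and $\Pi$ is injective on $O$.

Its differential is also invertible there. Fix $(t,\omega)\in O$ and let $x_\epsilon,q_\epsilon,I_\epsilon$ correspond to $(t,\omega+\epsilon e)$. By (18), the function
$$\epsilon\mapsto I_\epsilon+\langle q_\epsilon,x_0-x_\epsilon\rangle-\tfrac\sigma2|x_0-x_\epsilon|^2$$
has a maximum at $0$. Its second derivative gives $\langle q'+\sigma x',x'\rangle\ge0$, where primes denote derivatives at $\epsilon=0$. If $x'+q'/\kappa=0$, then $x'=q'=0$ because $\kappa>\sigma$, and hence $e=0$.

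Finally, $\Pi$ moves points by a bounded distance, and for large $|\omega|$ it is a translation in $\omega$. By compactness, it maps a neighbourhood of $O$ diffeomorphically onto a relatively open set $\Omega\subset Z$. The set $E:=\Pi(O)$ is closed and has bounded complement in $Z$.

*Step 2. A local solution.* Define the smooth function $v^0$ on $\Omega$ by $v^0\circ\Pi=I+|q|^2/2\kappa$. The identity for $dI$ gives $v^0_y=q$ and
$$v^0_t+G(z,v^0_y)=0.$$
By (20), $d:=v-v^0\ge0$ on $\Omega$, with equality exactly on $E$.

Choose $\rho>0$ such that the closed $3\rho$-neighbourhood of $E$ in $Z$ lies in $\Omega$. On balls in this neighbourhood, $d_y$ is uniformly bounded and uniformly Lipschitz in $y$. Since $d\ge0$,

$$|v_y-v^0_y|^2\le C_1d\qquad\text{where } \operatorname{dist}(z,E)\le2\rho. \tag{21}$$

*Step 3. Gluing.* Let $C_2$ bound the norm of $G_{\xi\xi}$ for $|\xi|\le M+1$. Put $\mu=8C_1C_2+2$ and $\eta(t)=\eta_0e^{\mu(t-a)}$. Choose $\eta_0>0$ so small that $d\ge2\eta$ on the compact set $\{\rho\le\operatorname{dist}(z,E)\le2\rho\}$.

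By (8), $v_t\le-\Gamma$ a.e. Extend $v$ beyond $[a,b]$ with time derivative $-\sup|\Gamma|$, and mollify. Since $v_y$ is uniformly continuous, for any $0<\delta\le\eta_0/2$ we obtain a smooth $\tilde v$ satisfying, on $Z$,
$$|\tilde v-v|\le\delta,\qquad|\tilde v_y-v_y|\le\delta,\qquad|\tilde v_y|\le M,\qquad\tilde v_t+G(z,\tilde v_y)\le\delta.$$

Take a smooth convex function $\chi$ with $\chi(\alpha)=0$ for $\alpha\le\frac12$ and $\chi(\alpha)=\alpha-1$ for $\alpha\ge\frac32$. With $\alpha=(\tilde v-v^0)/\eta$, define
$$w:=v^0+\eta\chi(\alpha)\ \text{ if }\operatorname{dist}(z,E)<2\rho,\qquad w:=\tilde v-\eta\ \text{ if }\operatorname{dist}(z,E)>\rho.$$
The formulas agree on the overlap. So $w$ is smooth and bounded, and $w=v$ on $E$. Where the second formula applies, $w\le v$, $|w_y|\le M$ and (9) are immediate.

Where the first applies, put $\lambda=\chi'(\alpha)\in[0,1]$. Convexity gives $\chi(\alpha)\le\lambda(\alpha-\frac12)$. Hence $w\le v$ and
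$$w_y=(1-\lambda)v^0_y+\lambda\tilde v_y,\qquad w_t\le(1-\lambda)v^0_t+\lambda\tilde v_t-\tfrac12\lambda\mu\eta.$$
It follows that $|w_y|\le M+1$ and
$$w_t+G(z,w_y)\le\lambda\big(\delta-\tfrac12\mu\eta\big)+C_2\lambda(1-\lambda)|\tilde v_y-v^0_y|^2.$$
If $\lambda<1$, then $\alpha<\frac32$ and $d\le2\eta$. By (21), $|\tilde v_y-v^0_y|^2\le4C_1\eta+2\delta^2$ in that case. The right side is therefore always at most $\lambda(\delta+2C_2\delta^2-\eta)$, which is nonpositive for small $\delta$.

The set $E$ contains all points with $t=b$. It also contains the curves $\gamma$ from Step 4 of the proof of Theorem 4.1, because optimal pairs and their costates are characteristics. Steps 3 and 4 of that proof now apply to this $w$. ■

For nonsmooth Hamiltonians, even the simplest switch prevents a second continuous derivative.

THEOREM 5.2 *Assume* (H1), (H2), *and let $f,g$ be $C^1$ in $(t,x)$. Let $(\bar x,\bar u)$ be admissible, with bounded control and a costate $q$. Suppose that $\bar u=u_1$ just before and $\bar u=u_2$ just after some $\tau\in(a,b)$. Suppose also that the switching function*
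$$\langle q,f(t,\bar x,u_2)-f(t,\bar x,u_1)\rangle-g(t,\bar x,u_2)+g(t,\bar x,u_1)$$
*vanishes at $\tau$ and has nonzero left derivative there. Then, whatever the shift, no dual verification function on a tube about $\bar x$ with $S_V(a,r)=J(\bar x,\bar u)$ is of class $C^2$.*

Proof. Suppose that $V$ is such a function. Put $\bar p=q+\kappa\bar x$ and
$$h_i(t,x,p):=\langle p-\kappa x,f(t,x,u_i)\rangle-g(t,x,u_i),\qquad e_i(t,p):=V_t+h_i(t,-V_p,p).$$
Just before $\tau$, the pair $(\bar x,\bar p)$ follows the Hamiltonian flow of $h_1$. The left derivative of the switching function is therefore $\beta(\bar p(\tau))$, where
$$\beta(p):=\big[h_{2,t}-h_{1,t}+\langle h_{2,x},h_{1,p}\rangle-\langle h_{1,x},h_{2,p}\rangle\big](\tau,\bar x(\tau),p).$$
The function $\beta$ is affine.

By Theorem 2.1, $S_V(\tau,x)\le J(\tau,x;\bar u)$ near $\bar x(\tau)$. Equality holds at $\bar x(\tau)$, since all inequalities in that proof are equalities along $\bar x$. By the local form of (18), $\bar p(\tau)$ is a subgradient at $\bar x(\tau)$ of the convex function $x\mapsto\max_p[V(\tau,p)+\langle p,x\rangle]$. Hence $\bar p(\tau)=\sum\lambda_jp_j$ is a convex combination of maximizers, with $\lambda_j>0$.

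With $\phi$ as in (7), the function $\phi(t)-F(t,\bar x(t),p_j)$ is nonnegative and vanishes at $\tau$. Its left derivative there is $-e_1(\tau,p_j)$, so $e_1(\tau,p_j)\ge0$. By (D2), $e_1,e_2\le0$ near $(\tau,p_j)$. Thus $e_1(\tau,p_j)=0$. Since $h_2-h_1$ is affine in $p$ and the switching function vanishes, $\sum\lambda_je_2(\tau,p_j)=0$. So $e_2(\tau,p_j)=0$ for every $j$.

Both $e_1$ and $e_2$ therefore have a local maximum at $(\tau,p_j)$. At this point
$$h_{i,t}=-V_{tt}+\langle h_{i,x},V_{tp}\rangle,\qquad h_{i,p}=-V_{tp}+V_{pp}h_{i,x},\qquad i=1,2.$$
Substitution and the symmetry of $V_{pp}$ give $\beta(p_j)=0$. Hence $\beta(\bar p(\tau))=0$, a contradiction. ■

The hypotheses of Theorem 5.2 hold for the optimal control $\bar u=-\operatorname{sign}t$ of the problem $\dot x=u$, $|u|\le1$, $g=tu$, $l^0=0$ on $[-1,1]$. Thus $C^{1,1}$ cannot be replaced by $C^2$ in Theorems 4.1 and 4.2, even for polynomial data.
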